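# A SHORT PROOF OF THE INDEX THEOREM FOR OPEN BANDIT PROCESSES WITH UNCOUNTABLE STATES AND TIME-BACKWARD EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhou (2013) extended the Gittins index theorem to open (branching) bandit processes with an arbitrary space of arm types and durations of either sign, assuming that the expected one-step discount factors are bounded by a constant less than 1. Under the same assumption, we give a short and self-contained proof for rewards that are bounded above. A candidate index is constructed by a monotone iteration that involves no policies. One integral identity then shows both that the candidate is the Gittins index and that the index rule is optimal. The original statement places no condition on the rewards, and we show by an example that some condition is needed. For rewards that are unbounded above, but whose expected discounted positive parts are bounded over policies, we obtain a necessary and sufficient condition for an index policy to be optimal.

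*Keywords:* Open bandit process; branching bandit; Gittins index; negative duration; monotone iteration

2020 Mathematics Subject Classification: Primary 90B36; 60G40; 90C40

## 1. Introduction

The index theorem of Gittins and Jones (1974) reduces the allocation of a server among independent projects to a calculation on each project alone. It remains true when operating an arm creates new arms, as shown for finitely many arm types by Whittle (1981) and Weiss (1988). Wu and Zhou (2013, Theorem 3.1) extended it to an arbitrary space of types and to durations that may be negative. The shortest classical proofs do not directly give this extension. The proof of Tsitsiklis (1994) is an induction on the number of types. The prevailing charge argument of Weber (1992) rests on knowing how the supremum defining the index is attained, and for a branching arm this is itself a scheduling problem among the descendants. Wu and Zhou also start from the attainment of the index (their equation (2.3)), for which they refer to earlier work.

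Our proof belongs to the line begun by Whittle (1980), (1981), to whom we owe the retirement option, the product formula for the value, and the plan of checking this formula against the optimality equation. Keller and Oldale (2003) turned the formula into a recursion on trees; see also Choo *et al.* (2025, Section 3.1). Its probabilistic counterpart is the capped value of Kleinberg *et al.* (2016), which Bowers and Waggoner (2024) and Zhang (2026) define together with the index, by backward recursion on finite chains and finite trees, respectively. For arms that do not branch, Scully and Terenin (2025, Appendix A) and Vu *et al.* (2026) verify the optimality equation by means of capped values, and the latter give an exact formula for the loss from each action. Scully and Terenin (2025, Section 4.5) remark that they know of no such proof for branching bandits.

Equations (3.1)–(3.3) and identity (3.5) below are forms of these recursions and loss formulas. What we add is that the equations can be solved directly, although there are no leaves from which to start a backward recursion, and that this can be done before anything is known about the Gittins index. The results are as follows. All of them assume Wu and Zhou's condition on the durations, which is Assumption 2.1 below.

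(i) For rewards bounded above, we prove that every Gittins index policy is optimal (Theorem 3.1). The type space is arbitrary, durations may be negative, and no moment condition is placed on the number of descendants. The attainment of the index is a by-product.

(ii) Read with no condition at all on the rewards, the theorem is false, even when the rewards are nonnegative and all values and indices are finite (Example 4.1).

(iii) For general rewards whose expected discounted positive parts are bounded over policies, a truncation argument determines exactly when an index policy is optimal (Theorem 4.1).

Section 2 describes the model and records a telescoping identity. Section 3 contains the main proof. Section 4 deals with rewards that are unbounded above.

## 2. Formulation and preliminaries

The model is that of Wu and Zhou (2013), and we largely keep their notation.

- *States.* Arm types belong to a measurable space $S$. A state $\boldsymbol n$ is a finite nonempty collection of arms, $n(u)$ of which have type $u$. We write $A(\boldsymbol n)=\{u\colon n(u)\ge1\}$, and $\boldsymbol e(u)$ for a single arm of type $u$. For purposes of measurability the arms are kept in a finite list, so that ties can be broken by position.

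- *Actions.* Operating an arm of type $u$ earns $R(u)\in\mathbb R$, takes a random duration $V(u)\in\mathbb R$, and replaces the arm by a random finite nonempty collection $\boldsymbol w(u)$ of descendants. The other arms do not change. The reward $R(u)$ and the joint law of $(V(u),\boldsymbol w(u))$ are measurable in $u$.

- *Policies.* At each round $t=0,1,\dots$, a policy $\pi$ selects an arm of type $u_t\in A(\boldsymbol n_t)$ on the basis of the history $\mathcal F_t$, which may include randomization. Given $\mathcal F_t$, the duration and descendants of this arm have the law of $(V(u_t),\boldsymbol w(u_t))$. We put $R_t=R(u_t)$ and let $D_t$ be the sum of the durations of the first $t$ operations, with $D_0=0$.

- *Objective.* For a fixed $\beta\in(0,1)$, the value of a policy and the optimal value are
$$J(\pi;\boldsymbol n)=\mathbb E_\pi\Big[\sum_{t=0}^\infty\beta^{D_t}R_t\,\Big|\,\boldsymbol n_0=\boldsymbol n\Big],\qquad J^*(\boldsymbol n)=\sup_\pi J(\pi;\boldsymbol n).$$

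Stopping times $\tau$ may be infinite, and any term carrying the factor $\beta^{D_\tau}$ is read as 0 on $\{\tau=\infty\}$. The Gittins index of type $u$ is

$$M(u)=\sup_{\pi,\ \tau\ge1}\frac{\mathbb E_\pi\big[\sum_{t<\tau}\beta^{D_t}R_t\mid \boldsymbol n_0=\boldsymbol e(u)\big]}{1-\mathbb E_\pi\big[\beta^{D_\tau}\mid \boldsymbol n_0=\boldsymbol e(u)\big]}.\tag{2.1}$$

For a function $f$ on $S$, write $\bar f(\boldsymbol n)=\max_{u\in A(\boldsymbol n)}f(u)$. A *Gittins index policy* is any policy with $M(u_t)=\bar M(\boldsymbol n_t)$ for all $t$.

**Assumption 2.1.** *With $a(u)=\mathbb E[\beta^{V(u)}]$, we have $\alpha:=\sup_{u\in S}a(u)<1$.*

Successive conditioning gives $\mathbb E_\pi[\beta^{D_t}]\le\alpha^t$. Hence, if $R$ is bounded above, all the expected rewards above are defined in $[-\infty,\infty)$. For $u\in A(\boldsymbol n)$, let

$$P_u\psi(\boldsymbol n)=\mathbb E\big[\beta^{V(u)}\psi(\boldsymbol n-\boldsymbol e(u)+\boldsymbol w(u))\big].$$

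**Proposition 2.1.** *Under Assumption 2.1, for every bounded measurable $\psi$, policy $\pi$, and stopping time $\tau$,*

$$\psi(\boldsymbol n_0)-\mathbb E_\pi\big[\beta^{D_\tau}\psi(\boldsymbol n_\tau)\big]=\mathbb E_\pi\Big[\sum_{t<\tau}\beta^{D_t}(\psi-P_{u_t}\psi)(\boldsymbol n_t)\Big].\tag{2.2}$$

*In particular, the denominator in (2.1) is at least $1-\alpha$.*

*Proof.* Let $X_t=\beta^{D_t}\psi(\boldsymbol n_t)$. Since $\sum_t|X_t|$ is integrable, $X_0-X_\tau=\sum_t\mathbf 1_{\{t<\tau\}}(X_t-X_{t+1})$ almost surely, and we may take expectations term by term. Conditioning the $t$th term on $\mathcal F_t$ gives (2.2). For $\psi=1$ and $\tau\ge1$, every term on the right of (2.2) is nonnegative and the first is at least $1-\alpha$. $\square$

## 3. Optimality of the Gittins index

The proof below is shorter than that of Wu and Zhou (2013), and needs less input than the arguments described in Section 1, for three reasons.

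(i) Nothing is assumed about the optimization problem in (2.1). Its solution and the optimality of the index rule are two cases of one inequality.

(ii) The paths of the index policy are not analyzed. There are no clearing times to decompose, no interchange or rearrangement of operations, and no differentiation of a value function.

(iii) Uncountable type spaces and negative durations need no separate treatment. The tools are Fubini's theorem, monotone and dominated convergence, and (2.2).

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $R$ is bounded above. Then $M$ is finite and measurable, and every Gittins index policy is optimal from every initial state.*

*Proof.* Fix $B$ so large that $c(u):=(1-a(u))B-R(u)\ge0$ for all $u$. The variables $x$ and $y$ range over $(-\infty,B]$.

*Step 1: a candidate index.* For a measurable function $(u,y)\mapsto g_u(y)\in[0,1]$, write $g(y;\boldsymbol n)=\prod_{v\in A(\boldsymbol n)}g_v(y)^{n(v)}$, an empty product being 1. We construct such a $g$, together with measurable $h$ and $m$, satisfying

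$$h_u(y)=\mathbb E\big[\beta^{V(u)}g(y;\boldsymbol w(u))\big],\tag{3.1}$$

$$\int_{m(u)}^B(1-h_u(y))\,\mathrm dy=c(u),\tag{3.2}$$

$$g_u(y)=\begin{cases}1,&y\ge m(u),\\ h_u(y),&y<m(u).\end{cases}\tag{3.3}$$

Given any $g$, equation (3.1) defines $h$ with $0\le h\le\alpha$. Equation (3.2) then has a unique solution $m(u)\in(-\infty,B]$. It is measurable, since $m(u)\le y$ if and only if $\int_y^B(1-h_u)\le c(u)$. The right-hand side of (3.3) now defines a new function $Tg$ with values in $[0,1]$.

Lowering $g$ lowers $h$, hence raises $m$, and hence lowers $Tg$. The iterates $g^j=T^j1$ therefore decrease to a limit $g$, while the associated $h^j$ decrease to some $h$ and the $m^j$ increase to some $m\le B$. Equations (3.1) and (3.2) pass to the limit by dominated convergence, the product in (3.1) being finite. So does (3.3), because $y\ge m(u)$ if and only if $y\ge m^j(u)$ for every $j$.

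*Step 2: one operation.* Define

$$\Phi_x(\boldsymbol n)=B-\int_x^Bg(y;\boldsymbol n)\,\mathrm dy.\tag{3.4}$$

Then $x\le\Phi_x\le B$, and $\Phi_x(\boldsymbol n)=x$ whenever $\bar m(\boldsymbol n)\le x$. Let $u\in A(\boldsymbol n)$ and $\boldsymbol n'=\boldsymbol n-\boldsymbol e(u)$. By (3.1) and Fubini's theorem,

$$P_u\Phi_x(\boldsymbol n)=a(u)B-\int_x^Bh_u(y)g(y;\boldsymbol n')\,\mathrm dy.$$

By (3.3), $g_u(y)-h_u(y)=(1-h_u(y))\mathbf 1_{\{y\ge m(u)\}}$. Substituting (3.2) for $c(u)$, we obtain

$$\begin{aligned}\Delta_x(\boldsymbol n,u)&:=\Phi_x(\boldsymbol n)-R(u)-P_u\Phi_x(\boldsymbol n)\\&=c(u)-\int_x^B\big(g_u(y)-h_u(y)\big)g(y;\boldsymbol n')\,\mathrm dy\\&=\int_{m(u)}^B\big(1-h_u(y)\big)\big(1-\mathbf 1_{\{y\ge x\}}\,g(y;\boldsymbol n')\big)\,\mathrm dy.\end{aligned}\tag{3.5}$$

Both factors of the last integrand lie in $[0,1]$, and the second vanishes for $y\ge\max\{x,\bar m(\boldsymbol n)\}$. Thus

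$$0\le\Delta_x(\boldsymbol n,u)\le\max\{x,\bar m(\boldsymbol n)\}-m(u).\tag{3.6}$$

*Step 3: summation.* Applying (2.2) to the bounded function $\Phi_x$ gives, for every $\pi$ and $\tau$,

$$\mathbb E_\pi\Big[\sum_{t<\tau}\beta^{D_t}R_t+\beta^{D_\tau}\Phi_x(\boldsymbol n_\tau)\Big]=\Phi_x(\boldsymbol n_0)-\mathbb E_\pi\Big[\sum_{t<\tau}\beta^{D_t}\Delta_x(\boldsymbol n_t,u_t)\Big].\tag{3.7}$$

This is valid in $[-\infty,\infty)$, since $R+\Delta_x$ is bounded and $\Delta_x\ge0$. As $\Phi_x\ge x$, it follows that

$$\mathbb E_\pi\Big[\sum_{t<\tau}\beta^{D_t}R_t+x\beta^{D_\tau}\Big]\le\Phi_x(\boldsymbol n_0).\tag{3.8}$$

Let $G$ be any policy that always operates an arm with the largest $m$, and let $\tau_x=\inf\{t\ge0\colon\bar m(\boldsymbol n_t)<x\}$. Under $G$, (3.6) gives $\Delta_x(\boldsymbol n_t,u_t)=0$ for $t<\tau_x$. Also $\Phi_x(\boldsymbol n_{\tau_x})=x$ on $\{\tau_x<\infty\}$. Hence (3.8) is an equality for $(G,\tau_x)$.

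*Step 4: the candidate is the Gittins index.* Take $\boldsymbol n_0=\boldsymbol e(u)$ and $x=m(u)$, so that $\Phi_x(\boldsymbol n_0)=m(u)$ and $\tau_x\ge1$. Then (3.8) says that every ratio in (2.1) is at most $m(u)$, with equality for $(G,\tau_x)$. So $M=m$, and the policies $G$ are exactly the Gittins index policies.

*Step 5: optimality.* For any $\boldsymbol n_0$, any $\pi$, and $x\le\min\{0,B\}$, use (3.8) first for $(\pi,\infty)$ and then for $(G,\tau_x)$:

$$J(\pi;\boldsymbol n_0)\le\Phi_x(\boldsymbol n_0)\le\mathbb E_G\Big[\sum_{t<\tau_x}\beta^{D_t}R_t\Big].$$

As $x\downarrow-\infty$, we have $\tau_x\uparrow\infty$. The right-hand side tends to $J(G;\boldsymbol n_0)$, by monotone convergence applied to the positive and negative parts of the rewards. Therefore

$$J(G;\boldsymbol n_0)=J^*(\boldsymbol n_0)=\lim_{x\downarrow-\infty}\Phi_x(\boldsymbol n_0),\tag{3.9}$$

which proves the theorem. $\square$

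**Remark 3.1.** Step 3 shows that $\Phi_x$ is the optimal value when the server may retire at any time for a payment $x$. Thus (3.4) is Whittle's product formula, with $g$ in the role of Wu and Zhou's discounting function. Equation (3.2) can be rewritten as $m(u)=R(u)+P_u\Phi_{m(u)}(\boldsymbol e(u))$, which expresses indifference between retiring and operating the arm. Step 4 proves equation (2.3) of Wu and Zhou (2013).

**Remark 3.2.** The converse of Theorem 3.1 also follows from (3.5). If $M(u)\le y<\bar M(\boldsymbol n)$, then some arm in $\boldsymbol n'$ has index above $y$, so $g(y;\boldsymbol n')\le\alpha$. Hence $\Delta_x(\boldsymbol n,u)\ge(1-\alpha)^2(\bar M(\boldsymbol n)-M(u))$. When $J^*(\boldsymbol n_0)>-\infty$, (3.7) and (3.9) then give

$$J^*(\boldsymbol n_0)-J(\pi;\boldsymbol n_0)\ge(1-\alpha)^2\,\mathbb E_\pi\Big[\sum_{t=0}^\infty\beta^{D_t}\big(\bar M(\boldsymbol n_t)-M(u_t)\big)\Big].$$

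In that case every optimal policy follows the index rule almost surely.

## 4. Rewards that are unbounded above

Theorem 3.1 of Wu and Zhou (2013) is stated without any hypothesis on $R$. We first show that one is needed, and then determine when the conclusion holds.

### 4.1. A counterexample

When rewards can grow, an index policy may keep producing better arms and never collect from any of them.

**Example 4.1.** Let $V\equiv1$, and take types $p_k$ for $k\ge0$ and $q_k$ for $k\ge1$. An arm $p_k$ earns 0 and is replaced by the two arms $p_{k+1}$ and $q_{k+1}$. An arm $q_k$ earns $(1-\beta)\beta^{-k}k/(k+1)$ and is replaced by itself, so that $M(q_k)=\beta^{-k}k/(k+1)$.

Starting from $p_k$, operate $p$-arms $j$ times and then $q_{k+j}$ forever. This earns $\beta^{-k}(k+j)/(k+j+1)$. Letting $j\to\infty$ shows that $M(p_k)\ge\beta^{-k}>M(q_i)$ for all $i\le k$. From $\boldsymbol e(p_0)$, the only index policy therefore operates $p_0,p_1,p_2,\dots$ and earns 0. Operating $p_0$ and then $q_1$ forever earns $\frac12$.

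All values and indices here are finite. Suppose that the subscripts in the initial state are at most $K$, and that a $q$-arm is operated at round $t$ after $i$ earlier operations of $q$-arms. Its subscript is at most $K+t-i$, so its discounted reward is at most $(1-\beta)\beta^{i-K}$. The total reward is thus at most $\beta^{-K}$.

### 4.2. The index theorem for general rewards

Write $r^+=\max\{r,0\}$ and

$$\varepsilon_t(\boldsymbol n)=\sup_\pi\mathbb E_\pi\Big[\sum_{s\ge t}\beta^{D_s}R_s^+\,\Big|\,\boldsymbol n_0=\boldsymbol n\Big].$$

**Assumption 4.1.** *For every state $\boldsymbol n$, $\varepsilon_0(\boldsymbol n)<\infty$.*

This asks only that each randomized policy have a finite expected positive reward, so that its value is defined and less than $+\infty$. Indeed, if policies $\pi_j$ had expected positive rewards of at least $2^j$, then choosing $\pi_j$ with probability $2^{-j}$ would give an infinite one.

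**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, $M$ is finite and measurable. If $G$ is a Gittins index policy and $J^*(\boldsymbol n_0)>-\infty$, then*

$$J^*(\boldsymbol n_0)-J(G;\boldsymbol n_0)=\lim_{t\to\infty}\mathbb E_G\big[\beta^{D_t}J^*(\boldsymbol n_t)\big]\le\lim_{t\to\infty}\varepsilon_t(\boldsymbol n_0).\tag{4.1}$$

*Thus $G$ is optimal if and only if the first limit is 0, and in particular whenever $\varepsilon_t(\boldsymbol n_0)\to0$. If $J^*(\boldsymbol n_0)=-\infty$, every policy is optimal.*

*Proof.* Let $M_k$ and $J_k^*$ be the index and the optimal value for the reward $\min\{R,k\}$, $k\ge1$. They are measurable by Theorem 3.1 and (3.9). Monotone convergence and an exchange of suprema give $M_k\uparrow M$ and $J_k^*\uparrow J^*$. Moreover, $M(u)\le\varepsilon_0(\boldsymbol e(u))/(1-\alpha)<\infty$.

Suppose that $J^*(\boldsymbol n)>-\infty$, and let $u\in A(\boldsymbol n)$ satisfy $M(u)=\bar M(\boldsymbol n)$. Truncation leaves the negative parts of the rewards unchanged, so every $J_k^*(\boldsymbol n)$ is finite. Letting $x\downarrow-\infty$ in (3.6) for the truncated reward, we get

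$$0\le J_k^*(\boldsymbol n)-\min\{R(u),k\}-P_uJ_k^*(\boldsymbol n)\le\bar M_k(\boldsymbol n)-M_k(u).$$

In particular, $P_uJ_1^*(\boldsymbol n)$ is finite. The upper bound tends to 0 as $k\to\infty$, so monotone convergence yields

$$J^*(\boldsymbol n)=R(u)+P_uJ^*(\boldsymbol n).\tag{4.2}$$

Consequently $J^*$ is almost surely finite at the next state, and (4.2) holds at every round under $G$.

Now follow $G$ for $t$ rounds and then switch to a stationary index policy for the reward $\min\{R^+,k\}$. By Theorem 3.1, the continuation collects an expected positive reward of at least $J_k^*(\boldsymbol n_t)^+$, valued at round $t$. Letting $k\to\infty$ gives

$$\mathbb E_G\big[\beta^{D_t}J^*(\boldsymbol n_t)^+\big]\le\varepsilon_t(\boldsymbol n_0)<\infty.$$

We may therefore take expectations in (4.2) and sum over rounds, obtaining

$$J^*(\boldsymbol n_0)=\mathbb E_G\Big[\sum_{s<t}\beta^{D_s}R_s\Big]+\mathbb E_G\big[\beta^{D_t}J^*(\boldsymbol n_t)\big].$$

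The first term on the right tends to $J(G;\boldsymbol n_0)$ and the second is at most $\varepsilon_t(\boldsymbol n_0)$. This proves (4.1). $\square$
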